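\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tw}{\widetilde{\bm w}}
\newcommand{\tphi}{\widetilde{\bm\phi}}
\newcommand{\tpsi}{\widetilde{\bm\psi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Short Performance Analysis of\\ Coordinate-Descent Diffusion Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhang, Ying, and Sayed determined the mean-square-deviation, the excess-risk, and the convergence rate of diffusion networks in which every agent updates a random subset of its coordinates. This work gives a short, self-contained proof of their theorem, and of the stability result behind it, under the same assumptions. Stability is reduced to an inequality for a single agent. All three performance expressions are then read from one identity for the second-order moment of the network centroid. The argument needs no Jordan decomposition, no approximating long-term process, and no eigenvalue perturbation theory. It also improves the remainder in the convergence rate of an $N$-agent network from $O(\mu_{\max}^{1+1/N})$ to $O(\mu_{\max}^{2})$, which is the best possible order.
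\end{abstract}

\section{Introduction and Related Work}

Consider $N$ networked agents whose risks $J_k:\mathbb{R}^M\to\mathbb{R}$ are twice-differentiable, are all minimized at one point $w^o$, and obey
\begin{equation}\label{hess}
0<\nu_d I\le\nabla^2J_k(w)\le\delta_d I .
\end{equation}
To learn $w^o$, agent $k$ repeats the following steps for $i\ge0$:
\begin{subequations}\label{alg}
\begin{align}
\bm\phi_{k,i-1}&=\sum_{\ell=1}^N a_{1,\ell k}\,\bm w_{\ell,i-1}\label{alg1}\\
\bm\psi_{k,i}&=\bm\phi_{k,i-1}-\mu_k\,\bm g_{k,i},\qquad
\bm g_{k,i}\triangleq\bm\Gamma_{k,i}\widehat{\nabla J}_k(\bm\phi_{k,i-1})\label{alg2}\\
\bm w_{k,i}&=\sum_{\ell=1}^N a_{2,\ell k}\,\bm\psi_{\ell,i}.\label{alg3}
\end{align}
\end{subequations}
Here $\mu_k>0$ is a constant step-size and $\widehat{\nabla J}_k$ is a stochastic approximation of the gradient. The matrices $A_j=[a_{j,\ell k}]$ are left-stochastic: their entries are nonnegative and their columns sum to one. The mask $\bm\Gamma_{k,i}$ is a diagonal matrix, each of whose diagonal entries is zero with probability $r_k\in[0,1)$ and one otherwise.

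The main theorem of Wang, Zhang, Ying, and Sayed \cite[Theorem 2]{WZYS} evaluates the mean-square-deviation (MSD), the excess-risk (ER), and the convergence rate of \eqref{alg} for small step-sizes. Our purpose is to prove that theorem in full by a simpler route. Beyond elementary analysis and linear algebra, we use only the Perron--Frobenius theorem and Gelfand's formula for the spectral radius.

\subsection{Relation to the Original Analysis}

The proof in \cite{WZYS} places the masks inside the coefficient matrix of the error recursion and passes to a Jordan basis of $A_1A_2$. The leading block is then random and non-symmetric, and its moments are expanded up to order four. Next, the iterates are compared with a linear long-term process, whose performance is found from a low-rank expansion of the inverse of an $(MN)^2\times(MN)^2$ matrix. The rate requires two applications of Gershgorin's theorem after a scaling by fractional powers of the step-size. These steps are completed by adapting proofs from Chapters 9--11 of the monograph \cite{Sayed}.

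Three observations replace this chain. First, the masked gradient is on average a positive multiple of the true gradient, so stability can be checked one agent at a time. Second, the $M\times M$ second-order moment of the network centroid obeys an exact recursion, and this recursion is a Lyapunov recursion up to terms that the stability bound makes negligible. Third, taking the trace of the same recursion against the identity bounds the rate from above, and taking it against a reflection bounds the rate from below.

\subsection{Relation to Other Performance Analyses}

The ingredients have precedents. Passing moment bounds through the combination steps by Jensen's inequality is the method of \cite{CS12}, and fourth-order versions appear in \cite{ZS,TCS}. The splitting of the error into centroid and disagreement is central to the work of Chen and Sayed \cite{CS1,CS2}. They treat general update vectors and obtain a steady-state remainder of the same order as in \eqref{cov} below. One could seek the MSD expression by checking their hypotheses for masked gradients, but that would only move the work into their much longer proofs.

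Extracting a Lyapunov equation from a one-step moment identity is familiar for a single agent; see, e.g., \cite{DDB}. The closest network analysis of this kind that we know of is by Versini, Mangold, and Dieuleveut \cite{VMD}, who expand the moments of the stationary law of decentralized stochastic gradient descent. They allow the local minimizers to differ. On the other hand, they assume a symmetric combination matrix, a common step-size, four times differentiable risks, and i.i.d.\ co-coercive stochastic gradients, so their results do not contain the theorem of \cite{WZYS}. In our setting the iterates need not form a Markov chain, and no stationary law is constructed.

Adding the centroid and disagreement errors to form a Lyapunov function is a standard way to obtain upper bounds, as in \cite{Kol}. Our lower bound borrows the indefinite quadratic forms of Chetaev's instability method \cite[Ch.~4]{Khalil}. The contribution here is the way these devices are combined, together with the sharper rate that results. No result from \cite{WZYS,Sayed,CS12,ZS,TCS,CS1,CS2,DDB,VMD,Kol,Khalil} is assumed.

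\emph{Notation}: Random quantities are in boldface and gradients are columns. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_Y^2=x^\T Yx$, $\rho(\cdot)$ is the spectral radius, and $\one$ is the all-ones vector. We write $\mu=\mu_{\max}=\max_k\mu_k$ and $\mu_{\min}=\min_k\mu_k$. The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, constants (including those in $O(\cdot)$) are independent of $i$, of the initial iterates, and of all the step-sizes.

\section{Data Model and Assumptions}

Let $\bm{\mathcal F}_{i-1}$ be generated by the iterates and masks up to time $i-1$, and write $\E_{i-1}$ for expectation conditioned on it. The initial iterates $\bm w_{k,-1}$ have finite fourth-order moments. The gradient noise and its conditional covariance are
\begin{equation}
\bm s_{k,i}(\bm w)\triangleq\widehat{\nabla J}_k(\bm w)-\nabla J_k(\bm w),\qquad
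\bm R_{k,i}(\bm w)\triangleq\E_{i-1}\big[\bm s_{k,i}(\bm w)\bm s_{k,i}^\T(\bm w)\big].
\end{equation}
The following conditions are those of \cite{WZYS}.

\begin{assumption}\label{as1}
(\textbf{Masks}). The diagonal entries of $\bm\Gamma_{1,i},\ldots,\bm\Gamma_{N,i}$ are mutually independent. They are also independent of the collection formed by $\bm{\mathcal F}_{i-1}$ and the gradient approximations at time $i$.\hfill$\Box$
\end{assumption}

\begin{assumption}\label{as2}
(\textbf{Gradient noise}). For $\bm{\mathcal F}_{i-1}$-measurable $\bm w,\bm w'$ and $k\ne\ell$, almost surely,
\begin{equation}\label{noise}
\E_{i-1}\bm s_{k,i}(\bm w)=0,\qquad
\E_{i-1}\big[\bm s_{k,i}(\bm w)\bm s_{\ell,i}^\T(\bm w')\big]=0,\qquad
\E_{i-1}\|\bm s_{k,i}(\bm w)\|^4\le\beta_k^4\|\bm w\|^4+\sigma_{s,k}^4
\end{equation}
for some constants $\beta_k,\sigma_{s,k}\ge0$.\hfill$\Box$
\end{assumption}

In \cite{WZYS} the middle condition is displayed with one letter for both arguments, and is applied with each agent at its own iterate. We have written it in the form in which it is applied.

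\begin{assumption}\label{as3}
(\textbf{Smoothness}). There are $\varepsilon>0$, $\kappa_c,\kappa_d\ge0$, and $0<\gamma\le4$ such that, for $\|x\|\le\varepsilon$,
\begin{equation}\label{smooth}
\|\nabla^2J_k(w^o+x)-\nabla^2J_k(w^o)\|\le\kappa_c\|x\|,\qquad
\|\bm R_{k,i}(w^o+x)-\bm R_{k,i}(w^o)\|\le\kappa_d\|x\|^\gamma .
\end{equation}
In addition, $\bm R_{k,i}(w^o)$ converges almost surely to a constant matrix $G_k$ as $i\to\infty$.\hfill$\Box$
\end{assumption}

As in \cite{WZYS}, the matrix $P\triangleq A_1A_2$ is primitive throughout. By the Perron--Frobenius theorem \cite[Ch.~8]{HJ}, there is a vector $p$ with positive entries such that $Pp=p$, $\one^\T p=1$, and $P^n\to p\one^\T$ geometrically fast.

\section{Main Results: Stability and Performance}

A tilde denotes the error relative to $w^o$; for instance, $\tw_{k,i}\triangleq w^o-\bm w_{k,i}$. We set $\tw_i\triangleq\col\{\tw_{k,i}\}$ and
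\begin{equation}\label{defs}
q\triangleq\diag\{\mu_k\}A_2p,\qquad \bar q\triangleq\sum_kq_k,\qquad
H_k\triangleq\nabla^2J_k(w^o),\qquad D\triangleq\sum_kq_k(1-r_k)H_k .
\end{equation}
Let $\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of the symmetric matrix $D$, and let $\nu\triangleq\nu_d\min_k(1-r_k)$. Since $A_2p$ is a probability vector,
\begin{equation}\label{Dbounds}
0<\bar q\le\mu,\qquad \nu\bar q\le\lambda_1\le\lambda_M\le\delta_d\mu .
\end{equation}
Condition \eqref{hess} and $\nabla J_k(w^o)=0$ give, for every $x$,
\begin{equation}\label{grad}
x^\T\nabla J_k(w^o-x)\le-\nu_d\|x\|^2,\qquad\|\nabla J_k(w^o-x)\|\le\delta_d\|x\| .
\end{equation}
Since $\|\bm\Gamma_{k,i}\|\le1$, Assumptions \ref{as1} and \ref{as2} then give
\begin{equation}\label{gmom}
\E_{i-1}\bm g_{k,i}=(1-r_k)\nabla J_k(\bm\phi_{k,i-1}),\qquad
\E_{i-1}\|\bm g_{k,i}\|^n\le C\big(1+\|\tphi_{k,i-1}\|^n\big),\quad n=2,4 .
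\end{equation}

We describe the network by its centroid error and its disagreement,
\begin{equation}
\bm z_i\triangleq\sum_kp_k\tw_{k,i},\qquad \bm y_i\triangleq\col\{\tw_{k,i}-\bm z_i\}.
\end{equation}
Each $\tphi_{k,i}-\bm z_i$ is a convex combination of the blocks of $\bm y_i$, so that
\begin{equation}\label{close}
\|\tphi_{k,i}-\bm z_i\|\le\|\bm y_i\| .
\end{equation}
Let $\mathcal Q\triangleq(P^\T-\one p^\T)\otimes I_M$. For $n\ge1$ we have $\mathcal Q^n=(P^n-p\one^\T)^\T\otimes I_M$, so the series $Y\triangleq\sum_{n\ge0}(\mathcal Q^n)^\T\mathcal Q^n$ converges, and $Y\ge I$. We track only the matrix and the scalar
\begin{equation}
Z_i\triangleq\E\,\bm z_i\bm z_i^\T,\qquad d_i\triangleq\E\|\bm y_i\|_Y^2\ \ge\ \E\|\bm y_i\|^2 .
\end{equation}

\begin{lemma}\label{lem}
(\textbf{Centroid and disagreement dynamics}). Under \eqref{hess} and Assumptions \ref{as1}--\ref{as2}, there is a constant $\theta\in[0,1)$ such that
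\begin{align}
Z_i&=Z_{i-1}-DZ_{i-1}-Z_{i-1}D+\E\big[\bm u_i\bm u_i^\T+\bm e_i\bm z_{i-1}^\T+\bm z_{i-1}\bm e_i^\T\big]\label{Zrec}\\
d_i&\le\theta d_{i-1}+C\mu^2\sum_k\E\|\bm g_{k,i}\|^2\label{drec}
\end{align}
where
\begin{equation}\label{ue}
\bm u_i\triangleq\sum_kq_k\bm g_{k,i},\qquad
\bm e_i\triangleq\sum_kq_k(1-r_k)\big(\nabla J_k(\bm\phi_{k,i-1})+H_k\bm z_{i-1}\big).
\end{equation}
\end{lemma}

\noindent\emph{Proof}: Stacking \eqref{alg} over the agents gives
\[
\tw_i=(P^\T\otimes I_M)\tw_{i-1}+(A_2^\T\otimes I_M)\col\{\mu_k\bm g_{k,i}\}.
\]
Multiplying by $p^\T\otimes I_M$ yields $\bm z_i=\bm z_{i-1}+\bm u_i$. By \eqref{gmom}, $\E_{i-1}\bm u_i=-D\bm z_{i-1}+\bm e_i$, and expanding $\bm z_i\bm z_i^\T$ proves \eqref{Zrec}.

Multiplying instead by $(I-\one p^\T)\otimes I_M$, and using $(P^\T-\one p^\T)\one=0$, yields $\bm y_i=\mathcal Q\bm y_{i-1}+\bm h_i$ with $\|\bm h_i\|_Y^2\le C\mu^2\sum_k\|\bm g_{k,i}\|^2$. Put $\tau=1/\|Y\|$. Then $\|\mathcal Qy\|_Y^2=\|y\|_Y^2-\|y\|^2\le(1-\tau)\|y\|_Y^2$ for every $y$. The inequality $\|a+h\|_Y^2\le(1+\tau)\|a\|_Y^2+(1+\tau^{-1})\|h\|_Y^2$ now proves \eqref{drec} with $\theta=1-\tau^2$.\hfill$\Box$

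\medskip
The last term of \eqref{Zrec} will be controlled by the following statement, which is \cite[Theorem 1]{WZYS}.

\begin{theorem}\label{th1}
(\textbf{Network stability}). Under \eqref{hess} and Assumptions \ref{as1}--\ref{as2}, for all sufficiently small $\mu$ and every $k$,
\begin{equation}
\limsup_{i\to\infty}\E\|\tw_{k,i}\|^2=O(\mu),\qquad
\limsup_{i\to\infty}\E\|\tw_{k,i}\|^4=O(\mu^2).
\end{equation}
\end{theorem}

\noindent\emph{Proof}: See Appendix \ref{appA}.\hfill$\Box$

\medskip
We next recall the performance measures of \cite{WZYS}. Introduce
\begin{equation}
\bar J\triangleq\frac1{\bar q}\sum_kq_kJ_k,\qquad
\bar H\triangleq\frac1{\bar q}\sum_kq_kH_k,\qquad
G_k'\triangleq\E[\bm\Gamma_{k,i}G_k\bm\Gamma_{k,i}],\qquad
S\triangleq\sum_kq_k^2G_k' .
\end{equation}
With the ratios $\mu_k/\mu$ held fixed in the limit, let
\begin{equation}\label{measures}
\mathrm{MSD}_k\triangleq\mu\lim_{\mu\to0}\limsup_{i\to\infty}\frac1\mu\E\|\tw_{k,i}\|^2,\qquad
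\mathrm{ER}_k\triangleq\mu\lim_{\mu\to0}\limsup_{i\to\infty}\frac1\mu\E\big[\bar J(\bm w_{k,i})-\bar J(w^o)\big],
\end{equation}
and let $\mathrm{MSD}_{\rm av}$ and $\mathrm{ER}_{\rm av}$ be their averages over $k$. The convergence rate is the spectral radius of the map that propagates error variances near $w^o$:
\begin{equation}\label{ratedef}
\alpha\triangleq\rho(\mathcal L),\qquad
\mathcal L(\Sigma)\triangleq\E[\bm{\mathcal B}_i^\T\Sigma\bm{\mathcal B}_i],\qquad
\bm{\mathcal B}_i\triangleq(A_2^\T\otimes I_M)\diag\{I_M-\mu_k\bm\Gamma_{k,i}H_k\}(A_1^\T\otimes I_M).
\end{equation}
This is the quantity $\alpha_{\rm coor}$ of \cite{WZYS}, because the matrix $\mathcal F$ in Appendix B of that paper represents $\mathcal L$ under block vectorization.

Since $D>0$, each of the Lyapunov equations
\begin{equation}\label{lyap}
D\Pi+\Pi D=S,\qquad XD+DX=\bar H
\end{equation}
has a unique solution: in an eigenbasis of $D$, divide entry $(j,l)$ of the right-hand side by $\lambda_j+\lambda_l$.

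\begin{theorem}\label{th2}
(\textbf{MSD, ER, and convergence rate}). Let \eqref{hess} and Assumptions \ref{as1}--\ref{as3} hold, and put $\eta\triangleq\frac12\min\{\gamma,1\}$. For all sufficiently small $\mu$ and every $k$,
\begin{equation}\label{cov}
\limsup_{i\to\infty}\big\|\E\,\tw_{k,i}\tw_{k,i}^\T-\Pi\big\|=O(\mu^{1+\eta}).
\end{equation}
Moreover,
\begin{align}
\mathrm{MSD}_k=\mathrm{MSD}_{\rm av}&=\tfrac12\Tr(D^{-1}S)\label{msd}\\
\mathrm{ER}_k=\mathrm{ER}_{\rm av}&=\tfrac12\Tr(XS)\label{er}\\
\alpha&=1-2\lambda_{\min}(D)+O(\mu^2).\label{rate}
\end{align}
\end{theorem}

\noindent\emph{Proof}: See Appendix \ref{appB}.\hfill$\Box$

\medskip
Expressions \eqref{msd}--\eqref{rate} are the three conclusions of \cite[Theorem 2]{WZYS}, except that the remainder in \eqref{rate} is $O(\mu^{(N+1)/N})$ there.

\section{Implications and Useful Cases}

\subsection{Accuracy of the Rate Expression}
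The exponent of the remainder in \eqref{rate} does not deteriorate with the size of the network. It also cannot be raised in general, since for $N=M=1$ definition \eqref{ratedef} gives exactly $\alpha=1-2\mu(1-r_1)H_1+\mu^2(1-r_1)H_1^2$.

\subsection{Learning Curves}
Definition \eqref{ratedef} involves the Hessians at $w^o$ only. Because Lemma \ref{lem} holds for the actual iterates, it also shows that the modes $1-2\lambda_j$ govern their final approach to steady state.

\begin{corollary}\label{cor}
(\textbf{Transient behavior}). In the setting of Theorem \ref{th2}, suppose that $\bm R_{k,i}(w^o)=G_k$ for all $i$, and that all agents start from $w^o-x$, where $\|x\|^2\le c_0\mu$. Then, uniformly in $i\ge0$,
\begin{equation}\label{curve}
\E\|\tw_{k,i}\|^2=\tfrac12\Tr(D^{-1}S)+\Tr\big((I-2D)^{i+1}(xx^\T-\Pi)\big)+O(\mu^{1+\eta}),
\end{equation}
where the implied constant depends on $c_0$.
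\end{corollary}

\noindent\emph{Proof}: See Appendix \ref{appC}.\hfill$\Box$

\subsection{Dependent Coordinate Selections}
The proofs never use the first sentence of Assumption \ref{as1}. It can be dropped as long as the joint law of $\bm\Gamma_{1,i},\ldots,\bm\Gamma_{N,i}$ does not depend on $i$. Thus the results also cover agents that each draw one block of a fixed partition uniformly at random, even if they all draw the same block.

\appendices

\section{Proof of Theorem \ref{th1}}\label{appA}

Squaring $\|x+h\|^2=\|x\|^2+2x^\T h+\|h\|^2$, and using $|x^\T h|\le\|x\|\|h\|\le\frac12(\|x\|^2+\|h\|^2)$, gives the familiar inequality (cf.\ \cite[p.~523]{Sayed})
\[
\|x+h\|^4\le\|x\|^4+4\|x\|^2x^\T h+8\|x\|^2\|h\|^2+3\|h\|^4 .
\]
Apply it to $\tpsi_{k,i}=\bm x+\mu_k\bm g_{k,i}$, where $\bm x=\tphi_{k,i-1}$. By \eqref{grad} and \eqref{gmom},
\begin{align}
\E_{i-1}\|\tpsi_{k,i}\|^4
&\le(1-4\nu\mu_k)\|\bm x\|^4+C\mu_k^2\big(\|\bm x\|^2+\|\bm x\|^4\big)+C\mu_k^4\big(1+\|\bm x\|^4\big)\nonumber\\
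&\le(1-\nu\mu_k)\|\bm x\|^4+\nu K\mu_k^3\label{one}
\end{align}
for some constant $K$ and all small $\mu$. The second step uses $C\mu_k^2\|\bm x\|^2\le\nu\mu_k\|\bm x\|^4+C^2\mu_k^3/(4\nu)$.

Let $f_i\triangleq\max_k\E\|\tw_{k,i}\|^4$. Jensen's inequality applied to \eqref{alg1} gives $\E\|\tphi_{k,i-1}\|^4\le f_{i-1}$, so \eqref{one} implies
\[
\E\|\tpsi_{k,i}\|^4-K\mu^2\le(1-\nu\mu_k)(f_{i-1}-K\mu^2).
\]
Applied to \eqref{alg3}, it gives $f_i\le\max_k\E\|\tpsi_{k,i}\|^4$. With $a_+=\max\{a,0\}$, we conclude that
\begin{equation}\label{frec}
(f_i-K\mu^2)_+\le(1-\nu\mu_{\min})(f_{i-1}-K\mu^2)_+ .
\end{equation}
Hence $\limsup_if_i\le K\mu^2$. The second-order bound follows from $\E\|\tw_{k,i}\|^2\le f_i^{1/2}$.

\section{Proof of Theorem \ref{th2}}\label{appB}

\subsection{Steady-State Performance}

We show that the last term of \eqref{Zrec} is close to $S$. Write $a_i\lesssim a$ for $\limsup_ia_i\le Ca$. Recall that a nonnegative sequence with $a_i\le(1-c)a_{i-1}+b_i$, where $0<c\le1$, satisfies $\limsup_ia_i\le c^{-1}\limsup_ib_i$.

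The vectors $\tphi_{k,i}$ and $\bm z_i$ are convex combinations of the $\tw_{\ell,i}$. Theorem \ref{th1} and Jensen's inequality therefore give the first bounds below, and \eqref{gmom} and \eqref{drec} then give the last:
\begin{equation}\label{sizes}
\E\|\tw_{k,i}\|^n,\ \E\|\tphi_{k,i}\|^n,\ \E\|\bm z_i\|^n\lesssim\mu^{n/2}\quad(0<n\le4),\qquad d_i\lesssim\mu^2 .
\end{equation}
Next, for every $x$,
\begin{equation}\label{global}
\|\nabla J_k(w^o-x)+H_kx\|\le C\|x\|^2,\qquad
\|\bm R_{k,i}(w^o-x)-\bm R_{k,i}(w^o)\|\le C\big(\|x\|^{2\eta}+\|x\|^2\big).
\end{equation}
For $\|x\|\le\varepsilon$, this follows from \eqref{smooth}. For $\|x\|>\varepsilon$, it holds because the left-hand sides are at most $2\delta_d\|x\|$ and $C(1+\|x\|^2)$, by \eqref{grad} and \eqref{noise} (cf.\ \cite[Lemma 1]{ZS}).

\emph{The term $\bm e_i$.} By \eqref{close} and \eqref{global}, $\|\bm e_i\|\le C\sum_kq_k\big(\|\tphi_{k,i-1}\|^2+\|\bm y_{i-1}\|\big)$. The Cauchy--Schwarz inequality and \eqref{sizes} give
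\begin{equation}\label{ebound}
\E\big[\|\bm e_i\|\,\|\bm z_{i-1}\|\big]\lesssim\bar q\mu^{3/2}.
\end{equation}

\emph{The term $\bm u_i$.} Write $\bm u_i=\bm v_i+\sum_kq_k\bm\Gamma_{k,i}\bm s_{k,i}(\bm\phi_{k,i-1})$, where $\bm v_i\triangleq\sum_kq_k\bm\Gamma_{k,i}\nabla J_k(\bm\phi_{k,i-1})$. Conditioned on $\bm{\mathcal F}_{i-1}$ and the masks at time $i$, all cross terms have zero mean by Assumptions \ref{as1} and \ref{as2}. Hence
\[
\E\,\bm u_i\bm u_i^\T-S=\E\,\bm v_i\bm v_i^\T+\sum_kq_k^2\,\E\big[\bm\Gamma_{k,i}\big(\bm R_{k,i}(\bm\phi_{k,i-1})-G_k\big)\bm\Gamma_{k,i}\big].
\]
The matrices $\bm R_{k,i}(w^o)$ are uniformly bounded by \eqref{noise}, so $\E\|\bm R_{k,i}(w^o)-G_k\|\to0$ by dominated convergence. Using \eqref{grad}, \eqref{sizes}, and \eqref{global}, we obtain
\begin{equation}\label{ubound}
\|\E\,\bm u_i\bm u_i^\T-S\|\lesssim\bar q^{\,2}(\mu+\mu^\eta)\le2\bar q\mu^{1+\eta}.
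\end{equation}

\emph{Contraction.} Put $\Delta_i\triangleq Z_i-\Pi$. In view of \eqref{lyap}, \eqref{ebound}, and \eqref{ubound}, identity \eqref{Zrec} becomes
\begin{equation}\label{Delta}
\Delta_i=\big(\tfrac12I-D\big)\Delta_{i-1}+\Delta_{i-1}\big(\tfrac12I-D\big)+\Xi_i,\qquad\|\Xi_i\|\lesssim\bar q\mu^{1+\eta}.
\end{equation}
For $\mu\le1/(2\delta_d)$, we have $\|\frac12I-D\|=\frac12-\lambda_1$, so that $\|\Delta_i\|\le(1-2\lambda_1)\|\Delta_{i-1}\|+\|\Xi_i\|$. Since $\lambda_1\ge\nu\bar q$, it follows that $\|\Delta_i\|\lesssim\mu^{1+\eta}$. Moreover, $\|\tw_{k,i}-\bm z_i\|\le\|\bm y_i\|$ gives
\begin{equation}\label{agent}
\big\|\E\,\tw_{k,i}\tw_{k,i}^\T-Z_i\big\|\le2\sqrt{d_i\Tr Z_i}+d_i\lesssim\mu^{3/2}.
\end{equation}
This proves \eqref{cov}.

\emph{Traces.} Integrating the first bound in \eqref{global} along a segment gives
\[
\big|\bar J(w^o-x)-\bar J(w^o)-\tfrac12x^\T\bar Hx\big|\le C\|x\|^3,
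\]
and $\E\|\tw_{k,i}\|^3\lesssim\mu^{3/2}$ by \eqref{sizes}. When the ratios $\mu_k/\mu$ are fixed, $\Pi/\mu$ and $\bar H$ do not depend on $\mu$. By \eqref{cov}, the limits in \eqref{measures} therefore exist, and for every $k$,
\[
\mathrm{MSD}_k=\Tr\Pi,\qquad\mathrm{ER}_k=\tfrac12\Tr(\bar H\Pi).
\]
Finally, \eqref{lyap} gives $\Tr(D^{-1}S)=2\Tr\Pi$ and $\Tr(\bar H\Pi)=\Tr\big(X(D\Pi+\Pi D)\big)=\Tr(XS)$. This proves \eqref{msd} and \eqref{er}.

\subsection{Convergence Rate}

Let $\bm\Phi_n\triangleq\bm{\mathcal B}_{n-1}\cdots\bm{\mathcal B}_0$. The factors are i.i.d., so $\mathcal L^n(\Sigma)=\E[\bm\Phi_n^\T\Sigma\bm\Phi_n]$. By the Cauchy--Schwarz inequality, $\|\mathcal L^n(\Sigma)\|\le\|\Sigma\|\max_{\|x\|=1}\E\|\bm\Phi_nx\|^2$, with equality for $\Sigma=I$. Gelfand's formula $\rho(\mathcal L)=\lim_n\|\mathcal L^n\|^{1/n}$ \cite[Ch.~5]{HJ} thus reads
\begin{equation}\label{gelfand}
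\alpha=\lim_{n\to\infty}\Big(\max_{\|x\|=1}\E\|\bm\Phi_nx\|^2\Big)^{1/n}.
\end{equation}

Now $\tw_i=\bm\Phi_{i+1}x$ is exactly the error of \eqref{alg}, started from $\tw_{-1}=x$, when the risks are $\frac12\|w-w^o\|_{H_k}^2$ and there is no gradient noise. We apply Lemma \ref{lem} to this instance. The quantities $\E\|\tw_i\|^2$ and $\Tr Z_i+d_i$ are within constant factors of each other, since both are means of fixed positive-definite quadratic forms in $\tw_i$.

Abbreviate $t=\Tr Z_{i-1}$ and $d=d_{i-1}$. Here $\nabla J_k(\bm\phi_{k,i-1})=-H_k\tphi_{k,i-1}$, so \eqref{close} gives
\[
\E\|\bm g_{k,i}\|^2\le C(t+d),\qquad\E\|\bm u_i\|^2\le C\mu^2(t+d),\qquad\|\bm e_i\|\le C\mu\|\bm y_{i-1}\| .
\]
Let $W$ be any symmetric matrix that commutes with $D$ and has $\|W\|\le1$. Taking the trace of \eqref{Zrec} against $W$ and adding \eqref{drec}, we find
\begin{align}
\big|\Tr(WZ_i)-\Tr\big(W(I-2D)Z_{i-1}\big)\big|+d_i
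&\le\theta d+C\mu^2(t+d)+C\mu\sqrt{td}\nonumber\\
&\le b\mu^2t+\theta'd\label{key}
\end{align}
for small $\mu$, where $\theta'\triangleq(1+\theta)/2<1$ and the constant $b>0$ does not depend on $W$. The second step uses $C\mu\sqrt{td}\le\frac{1-\theta}4d+\frac{C^2\mu^2}{1-\theta}t$ and $C\mu^2\le\frac{1-\theta}4$. By \eqref{Dbounds}, we may take $\mu$ so small that
\begin{equation}\label{small}
\theta'\le1-2\lambda_M-b\mu^2 .
\end{equation}

\emph{Upper bound.} With $W=I$, inequalities \eqref{key} and \eqref{small} give
\[
\Tr Z_i+d_i\le(1-2\lambda_1+b\mu^2)(\Tr Z_{i-1}+d_{i-1}).
\]
Hence $\alpha\le1-2\lambda_1+b\mu^2$ by \eqref{gelfand}.

\emph{Lower bound.} Let $m$ be the first index with $\lambda_{m+1}-\lambda_m\ge b\mu^2$, and let $m=M$ if there is none. Then $\lambda_m\le\lambda_1+(M-1)b\mu^2$. In an orthonormal eigenbasis of $D$, take $W=\diag\{I_m,-I_{M-m}\}$, and put $\alpha_-\triangleq1-2\lambda_m-b\mu^2$. Then
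\begin{equation}\label{cone}
W(I-2D)-b\mu^2I\ \ge\ \alpha_-W ,
\end{equation}
because the difference of the two sides is diagonal in this basis, with entries $2(\lambda_m-\lambda_j)\ge0$ for $j\le m$ and $2(\lambda_j-\lambda_m-b\mu^2)\ge0$ for $j>m$. Since $Z_{i-1}\ge0$, inequalities \eqref{key}--\eqref{cone} give
\[
\Tr(WZ_i)-d_i\ \ge\ \Tr\big([W(I-2D)-b\mu^2I]Z_{i-1}\big)-\theta'd_{i-1}\ \ge\ \alpha_-\big(\Tr(WZ_{i-1})-d_{i-1}\big).
\]
Let all the initial errors $\tw_{k,-1}$ equal the first vector of the eigenbasis. Then $\Tr(WZ_{-1})=1$ and $d_{-1}=0$, so $\Tr Z_i\ge\Tr(WZ_i)\ge\alpha_-^{\,i+1}$ for all $i$. Hence $\alpha\ge\alpha_-$ by \eqref{gelfand}.

Together, the two bounds read
\[
-(2M-1)b\mu^2\le\alpha-(1-2\lambda_1)\le b\mu^2 ,
\]
which proves \eqref{rate}.

\section{Proof of Corollary \ref{cor}}\label{appC}

By \eqref{frec}, $f_i\le\max\{c_0^2,K\}\mu^2$ for all $i\ge-1$. Also $d_{-1}=0$ and $\bm R_{k,i}(w^o)=G_k$. The bounds \eqref{sizes} and \eqref{ebound}--\eqref{agent} therefore hold at every $i$, and not only in the limit.

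Let $\mathcal T(\Delta)\triangleq\Delta-D\Delta-\Delta D$, a map of norm at most $1-2\nu\bar q$. Iterating \eqref{Delta} gives $\Delta_i=\mathcal T^{i+1}(xx^\T-\Pi)+O(\mu^{1+\eta})$. For $W$ commuting with $D$ we have $\Tr(W\mathcal T(\Delta))=\Tr(W(I-2D)\Delta)$, so by induction $\Tr\mathcal T^n(\Delta)=\Tr((I-2D)^n\Delta)$. Taking traces, and using \eqref{agent} and $\Tr\Pi=\frac12\Tr(D^{-1}S)$, proves \eqref{curve}.

\end{document}
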